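# Why LION Has Two Momenta: The Exact Nonconvex Rate and a Provable Separation from SignSGD with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** LION uses one momentum coefficient to form its update and another to maintain its buffer. When the two coincide it becomes SignSGD with momentum (Signum), and existing nonconvex analyses give both methods the rate $T^{-1/4}$. We prove that the second coefficient changes the exponent. Assume weak first- and second-order smoothness, and noise whose coordinates have fixed regular densities with median zero. Then the average gradient norm along the iterates of unmodified LION is $\mathcal O(T^{-4/15})$. Under Gaussian noise, no constant tuning of LION improves this exponent, while every constant tuning of Signum suffers $\Omega(T^{-1/4})$ on a single two-dimensional problem. The exact complexities are therefore $\Theta(\epsilon^{-15/4})$ and $\Theta(\epsilon^{-4})$. We also show that averaging the weights of LION gives the rate $\mathcal O(T^{-2/7})$, even for skewed and position-dependent noise.

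## 1 Introduction

Many training tasks take the form
$$\min_{w\in\mathbb R^d} f(w):=\mathbb E_{\xi\sim\mathcal D}f(w;\xi).$$
SignSGD moves along the coordinatewise sign of a stochastic gradient, and Signum uses the sign of a moving average of gradients [2]. LION [3], which was found by program search, adds a second momentum coefficient. These methods are usually compared through
$$\mathcal G_T:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w^t)\|_1 .$$

Sun, Chen, Qiao, Shen, Liu and Li [1] proved $\mathcal G_T=\mathcal O(T^{-1/4})$ for Signum. Under a weak second-order condition, they obtained $\mathcal O(T^{-2/7})$ for a variant that queries gradients at extrapolated points. They then argued informally that LION resembles this variant and may share its acceleration. This leaves the following question.

> *Is LION itself accelerated on nonconvex problems, and can its second coefficient achieve a rate that no tuning of Signum achieves?*

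We answer both parts positively and determine the exact rate.

### 1.1 Weak First- and Second-Order Smoothness

Throughout, $f$ is twice continuously differentiable and $f(w^1)-\inf f\le\Delta$. We use the first-order condition of [4] and the second-order condition of [1].

**Assumption 1.** There are $L_1,r>0$ and $L_2\ge0$ such that, whenever $\|y-x\|\le r$,
$$\|\nabla f(y)-\nabla f(x)\|\le (L_1+L_2\|\nabla f(x)\|)\|y-x\|.$$

**Assumption 2.** There are $H_1,R>0$ and $H_2\ge0$ such that, whenever $\|y-x\|\le R$,
$$\|\nabla^2 f(y)-\nabla^2 f(x)\|_{\rm op}\le (H_1+H_2\|\nabla f(x)\|)\|y-x\|.$$

Within these radii, the usual Taylor estimates hold with the displayed local constants. Also, $\|\nabla^2f\|_{\rm op}\le L_1+L_2\|\nabla f\|$ everywhere.

### 1.2 More Related Works

**Sign-based methods.** Convergence rates for LION appear in [5, 6]. With finite variance they are of order $T^{-1/4}$, as for Signum. That order is optimal under first-order smoothness and bounded variance alone [7]. The advantage of SignSGD over SGD proved in [8] concerns geometry and dimension. We know of no earlier separation between the rates of LION and Signum.

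**Accelerated nonconvex optimization.** With a Lipschitz Hessian, the rate $T^{-2/7}$ is available through averaging [9, 10] or extrapolation [11, 1]. Jang and Lee [12] add extrapolation to methods based on linear minimization oracles, a family that contains LION. The extrapolated schemes also certify an average, because their output is a moving average of their query points. For the iterates of plain SGD, Drori and Shamir [13] showed that a Lipschitz Hessian does not improve on $T^{-1/4}$. Our main theorems concern the query points themselves.

**Decoupled momentum.** Weighting the current gradient separately from the buffer helps in stochastic least squares [14], and Morwani et al. [15] identify LION as a signed method of this kind. The extra term acts like the Hessian-driven damping of [16]. Our first energy estimate is a noise-smoothed form of the Lyapunov function of Chen, Liu, Liang and Liu [17], with smoothing as in follow-the-perturbed-leader [18]. The second estimate borrows the cross term of hypocoercivity [19] and the absorption argument of elliptic regularity theory.

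### 1.3 Contributions

- We prove $\mathcal G_T=\mathcal O(T^{-4/15})$ for LION with one sample per step and constant hyperparameters. No extrapolation, restart, averaging or variance reduction is used.
- We prove that this exponent is optimal for LION, and that SignSGD, Signum and Nesterov Signum cannot improve on $T^{-1/4}$.
- We prove the rate $\mathcal O(T^{-2/7})$ for the averaged weights of LION under a broader noise model.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\mathbb E_t$ is expectation given the samples drawn before step $t$. We write $A\asymp B$ if $A/B$ lies between two positive constants. We set $\rho(s):=\min\{s,s^2\}$ for $s\ge0$.

## 2 Setup

### 2.1 The LION Algorithm

**Algorithm 1** (LION [3], without weight decay)

> **Require:** $\gamma>0$ and $\beta_1,\beta_2\in[0,1)$.
> **Initialization:** $w^1$, $m^0=0$.
> **for** $t=1,2,\dots$
> **step 1:** draw $\xi^t\sim\mathcal D$ and set $G^t=\nabla f(w^t;\xi^t)$
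> **step 2:** $w^{t+1}=w^t-\gamma\,\mathrm{Sign}\big(\beta_1m^{t-1}+(1-\beta_1)G^t\big)$
> **step 3:** $m^t=\beta_2m^{t-1}+(1-\beta_2)G^t$

Signum is the case $\beta_1=\beta_2$, its Nesterov version is $\beta_1=\beta_2^2$, and SignSGD is $\beta_1=\beta_2=0$. All three satisfy $1-\beta_1\le2(1-\beta_2)$.

### 2.2 Assumptions on the Noise

Let $\zeta(w):=\nabla f(w;\xi)-\nabla f(w)$.

**Assumption 3.** For all $w$, $\mathbb E\zeta(w)=0$ and $\mathbb E\|\zeta(w)\|^2\le\sigma^2$.

**Assumption 4.** The $i$th coordinate of $\zeta(w)$ has median zero and a density $p_i$ that does not depend on $w$. For some $M$ and $\kappa\ge1$,
$$|p_i(s)-p_i(0)|\le M|s|,\qquad \frac1\kappa\le\frac{2\sigma p_i(0)}{\sqrt d}\le\frac{2\sigma\sup_s p_i(s)}{\sqrt d}\le\kappa .$$

The coordinates may be dependent. Centered Gaussian, Laplace, uniform and finite-variance Student marginals all qualify. For isotropic Gaussian noise of total variance $\sigma^2$, one can take $\kappa=\sqrt{\pi/2}$ in every dimension.

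## 3 Nonconvex Acceleration of LION and Matching Lower Bounds

**Theorem 1.** *Let Assumptions 1–4 hold. Put*
$$\epsilon=\Big(\frac{\Delta\sigma^2L_1^{1/2}H_1^{1/4}}{T}\Big)^{4/15},\qquad b=\Big(\frac{H_1\epsilon}{L_1^2}\Big)^{1/4},$$
*and run LION with*
$$\gamma=\frac{\epsilon^2}{L_1\sigma\sqrt d},\qquad \beta_1=\frac1{1+b},\qquad 1-\beta_2=\frac{b\epsilon^2}{\sigma^2}.$$
*For all $T\ge T_0$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w^t)\|\le C\epsilon,\qquad\text{and hence}\qquad \mathcal G_T\le C\sqrt d\,\epsilon .$$
*Here $C$ depends only on $\kappa$, while $T_0$ depends only on $d$, $\Delta$ and the constants in the assumptions.*

For small $\epsilon$, LION thus reaches Euclidean accuracy $\epsilon$ with $\mathcal O(\Delta\sigma^2L_1^{1/2}H_1^{1/4}\epsilon^{-15/4})$ samples. The constants $L_2$ and $H_2$ affect only $T_0$.

For the lower bounds, let $\mathcal F_d$ consist of the functions on $\mathbb R^d$ with $1$-Lipschitz gradient, $1$-Lipschitz Hessian and $f(0)-\inf f\le1$. We take $w^1=0$ and noise $N(0,I_d)$. These problems satisfy Assumptions 1–4.

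**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $T$.*

1. *There is a convex $f\in\mathcal F_2$, depending only on $T$, on which $\mathcal G_T\ge cT^{-1/4}$ for every $\gamma,\beta_1,\beta_2$ with $1-\beta_1\le2(1-\beta_2)$.*
2. *For every $\gamma,\beta_1,\beta_2$ there is $f\in\mathcal F_1$ on which $\mathcal G_T\ge cT^{-4/15}$.*

The hyperparameters may depend on $T$ in any way, and dummy coordinates extend both bounds to higher dimensions. By [1, Theorem 1], Signum with $1-\beta_2=T^{-1/2}$ and $\gamma=T^{-3/4}$ attains $\mathcal O(T^{-1/4})$ on $\mathcal F_d$. We therefore obtain both rates exactly.

**Corollary 1.** *For each fixed $d\ge2$,*
$$\inf_{\gamma,\beta_1,\beta_2}\ \sup_{f\in\mathcal F_d}\mathcal G_T=\Theta(T^{-4/15}),\qquad \inf_{\gamma,\ \beta_1=\beta_2}\ \sup_{f\in\mathcal F_d}\mathcal G_T=\Theta(T^{-1/4}).$$

**Where the exponent comes from.** This paragraph is only intuition. Noise turns the sign into a smooth map $\Phi$, and after rescaling LION follows
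$$\dot x=-\Phi(y+\nabla f(x)),\qquad \dot y=\nabla f(x)-by .$$
Noise limits the step size to order $\epsilon^2$. On a gentle slope, $y$ grows to $\nabla f/b$, so LION travels $1/b$ times faster than SignSGD and needs about $b\epsilon^{-4}$ steps. In curved directions, the fresh gradient inside $\Phi$ damps the oscillations that noise excites. However, $b$ cannot be too small. The stopping distance $\epsilon/b^2$ must stay below $\sqrt\epsilon$, the scale on which $f$ is nearly quadratic. This gives $b\asymp\epsilon^{1/4}$.

## 4 Extension to Averaged Weights

Let $\bar w^0=w^1$ and $\bar w^t=\beta_2\bar w^{t-1}+(1-\beta_2)w^t$. This average has no effect on the training trajectory. For it, Assumption 4 can be relaxed.

**Assumption 5.** Each coordinate of $\zeta(w)$ has a density bounded by $\kappa\sqrt d/(2\sigma)$. Moreover, $\sum_i\mathcal W_1(\zeta_i(w),\zeta_i(w'))\le M\|w-w'\|$, where $\mathcal W_1$ is the Wasserstein distance between the laws.

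**Theorem 3.** *Let Assumptions 1, 2, 3 and 5 hold. Put $\epsilon=(\Delta\sigma^2\sqrt{H_1}/T)^{2/7}$ and $b=\epsilon/\sigma$. Run LION with*
$$\beta_1=\frac1{1+b},\qquad 1-\beta_2=b^2,\qquad \gamma=b^2\sqrt{\frac{\epsilon}{H_1d}} .$$
*For all sufficiently large $T$, with $C$ depending only on $\kappa$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar w^t)\|_1\le C\sqrt d\,\epsilon .$$

This matches the exponent of [1] without extrapolation. The tuning has $1-\beta_2\approx(1-\beta_1)^2$, a relation that the default values $(0.9,0.99)$ of [3] also satisfy.

## 5 Concluding Remarks

The proof of Theorem 1 uses the sign only through its boundedness and its mean. It therefore covers other normalized updates.

**Proposition 1.** *Let $\mathcal T(z)$ be a measurable subgradient of a norm $\|\cdot\|_\diamond$, scaled so that $\|\mathcal T\|\le1$. Let Assumptions 1–3 hold with fixed nondegenerate Gaussian noise. Then Theorem 1 holds with $\sqrt d\,\mathcal T$ in place of $\mathrm{Sign}$, with constants depending also on the norm and the noise covariance.*

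The nuclear norm gives a two-coefficient version of Muon with exact polar factors.

Our separation concerns constant hyperparameters, no weight decay, and the criterion $\mathcal G_T$. We do not claim a separation for averaged weights. We also do not know whether Theorem 1 extends to noise marginals that vary with position.

## Appendix A: Technical Lemmas

### A.1 Lemmas for the Upper Bound

Replacing $f(x)$ by $(L_1/\sigma^2)f(\sigma x/L_1)$ reduces Theorem 1 to $L_1=\sigma=1$. Then $b^4=H_1\epsilon$ and $T=\Delta b/\epsilon^4$. Put
$$h=\epsilon^2,\qquad x_t=w^t,\qquad g_t=\nabla f(x_t),\qquad \zeta_t=G^t-g_t,\qquad y_t=m^{t-1}/b .$$
With $S_t=\mathrm{Sign}(y_t+g_t+\zeta_t)/\sqrt d$, LION reads
$$x_{t+1}=x_t-hS_t,\qquad y_{t+1}=(1-bh)y_t+h(g_t+\zeta_t).\tag{1}$$

In the upper bounds, $C$ depends only on $\kappa$, while $C'$ may depend on all problem constants. Neither depends on $T$, which is taken large. The symbols $\mathcal O$ and $o$ refer to $T\to\infty$. All expectations below are finite, because $\|x_t-x_1\|\le th$.

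We have $\|S_t\|\le1$ and $v_t:=\mathbb E_tS_t=\Phi(y_t+g_t)$, where $\Phi_i(z)=\frac2{\sqrt d}\int_{-z_i}^0p_i$. Assumption 4 gives three properties.

- **(P1)** $\Phi=\nabla K$ for a convex $K$ with $K(0)=0$ and $\Phi(0)=0$, and $\Phi$ is $\kappa$-Lipschitz.
- **(P2)** $P:=\Phi'(0)$ is symmetric, $\kappa^{-1}I\preceq P\preceq\kappa I$, and $\|\Phi(z)-Pz\|\le C'\rho(\|z\|)$.
- **(P3)** $\Phi$ is $(2\kappa)^{-1}$-strongly monotone on a ball $\|z\|\le r_0$.

Shrink $r_0$ so that $r_0\le1$, $L_2r_0\le1$ and $H_2r_0\le H_1$. On this ball $K(z)\ge\|z\|^2/(4\kappa)$, so convexity gives $\rho(\|z\|)\le C'K(z)$ everywhere.

Let $U_t=\|g_t\|+\|y_t\|$, and call step $t$ *calm* if $U_t\le r_0$.

**Lemma 1.** *There is $\tau\in(0,1]$, independent of $T$, such that with $k=\lfloor\tau/h\rfloor$ every interval $I$ of $2k$ steps satisfies*
$$\mathbb E\rho\big(\max_{t\in I}U_t\big)\le C'\Big(h+\frac1{2k}\sum_{t\in I}\mathbb E\rho(\|y_t\|)\Big).$$

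**Lemma 2.** *If $T'\ge T$ is a multiple of $2k$, then*
$$\frac1{T'}\sum_{t\le T'}\mathbb E\big[U_t^2\mathbf 1_{t\text{ calm}}\big]\le C\frac{\epsilon^2}{b^2},\qquad \frac1{T'}\sum_{t\le T'}\mathbb E\rho(\|y_t\|)\le C'\frac{\epsilon^2}{b^2}.$$

For a symmetric matrix $A$, define
$$D_A(g,y)=\|g\|^2+b^2\|y\|^2+\langle y,\chi(A)y\rangle,\qquad \chi(\lambda)=\frac{b|\lambda|}{b+|\lambda|}.$$

**Lemma 3.** *Let $b\le1$ and $\|A\|_{\rm op}\le2\kappa$. There is a quadratic form $Q=Q_A(g,y)$, measurable in $A$, such that:*

- **(a)** $-\langle\partial_gQ,A(g+y)\rangle+\langle\partial_yQ,g-by\rangle\ge D_A/4-b^2\|y\|^2/2$.
- **(b)** $b|Q|+b^2\|\partial_gQ\|^2+\|A\partial_gQ\|^2+b\|\partial_yQ\|^2\le CD_A$.
- **(c)** $|Q(As+e,u)|\le C(\|s\|^2+\|u\|^2+\|e\|^2/b)$ *for all vectors $s,e,u$.*

*Moreover,* **(d)** $D_A\le2D_{A'}+2\|A-A'\|_{\rm op}\|y\|^2$ *for all symmetric $A,A'$.*

**Lemma 4** (Lenglart's inequality). *Let $\mathcal M$ be a finite sum of square-integrable martingale differences, and let $\langle\mathcal M\rangle$ be the sum of their conditional variances. Then $\mathbb E|\mathcal M|^{1/2}\le3\,\mathbb E\langle\mathcal M\rangle^{1/4}$.*

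### A.2 Lemmas for the Lower Bounds

Here $d=1$, $x_t=w^t$, the noise $\zeta_t$ is standard normal, and $c,C$ are absolute constants. The function $\Phi(z)=\mathbb E\,\mathrm{Sign}(z+\zeta_t)$ is odd and $1$-Lipschitz. On $[0,\infty)$ it is concave and $\Phi(z)\asymp\min\{1,z\}$.

Put $\eta=1-\beta_1$ and $\alpha=1-\beta_2$. The sign $S_t$ is applied to $\sum_{j=0}^{t-1}\pi_jG^{t-j}$, where $\pi_0=\eta$ and $\pi_j=\beta_1\alpha\beta_2^{j-1}$ for $j\ge1$. Define
$$\Pi_u=\sum_{j<u}\pi_j,\qquad \nu_u^2=\sum_{j<u}\pi_j^2,\qquad \Lambda_u=\Pi_u/\nu_u\in[1,\sqrt u].$$
Summing the geometric series gives, for $u\ge2$ and $k_u=\min\{u,1/\alpha\}$,
$$\Pi_u\asymp\eta+\alpha k_u,\qquad \nu_u\asymp\eta+\alpha\sqrt{k_u}.\tag{2}$$
The ratio of the right-hand sides increases with $k_u$, so $\Lambda_u\le C\Lambda_T$ for $u\le T$.

A *ramp of slope $p$ and length $D$* is a convex function with derivative $p\,\psi(x+D+1)$. Here $\psi$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The second and third derivatives of a ramp are $\mathcal O(p)$, and its gap from $0$ is at most $p(D+1)$.

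The next two lemmas hold for all sufficiently small $\epsilon$.

**Lemma 5.** *If $\mathcal G_T\le\epsilon$ on the ramp of slope $5\epsilon$ and length $1/(10\epsilon)$, then $\gamma T\min\{1/\epsilon,\Lambda_T\}\ge c\epsilon^{-2}$.*

**Lemma 6.** *There is an absolute $c_1\in(0,1)$ with the following property. If $n=\lfloor c_1/\epsilon^2\rfloor\le T/2$ and $\mathcal G_T\le\epsilon$ on $f(x)=x^2/2$, then $\gamma\Lambda_n\le C\epsilon^2$.*

## Appendix B: Proof of Theorem 1

Lemma 2 controls $U_t$ at scale $\epsilon/b$. We gain a further factor $b$ for the gradient by applying Lemma 3 on overlapping windows.

**Step 1: windows.** Fix $\ell\ge1$, to be chosen depending only on $\kappa$. The constants $C$ do not depend on $\ell$, while $C_\ell$ may.

Choose a multiple $n$ of $2k$ with $\ell\le nbh\le2\ell$. Let $J=\lceil T/n\rceil\asymp\epsilon^{-3/2}$. Continue the run to time $Jn\le2T$, and split it into blocks $B_1,\dots,B_J$ of length $n$. The window $W_j$ is the union of $B_j$ and its neighbors. Write $\mathbb A[\cdot]=J^{-1}\sum_j\mathbb E[\cdot]$, and set
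$$\bar U_j=\max_{t\in W_j}U_t,\qquad Z_j=\rho(\bar U_j),\qquad Y_j^2=\frac1n\sum_{t\in W_j}U_t^2\mathbf 1_{t\text{ calm}},$$
$$\delta_j=\frac{4\kappa\ell Y_j}{b}+h\max_{t\in W_j}\Big\|\sum_{s\in W_j,\ s\le t}(S_s-v_s)\Big\| .$$
Since $\|v_t\|\le\kappa U_t$, a window of calm steps stays within distance $\delta_j$ of its first point.

A window consists of $\mathcal O(1/b)$ intervals of length $2k$. Lemmas 1 and 2 and Doob's inequality therefore give
$$\mathbb A[Y^2]\le C\frac{\epsilon^2}{b^2},\qquad \mathbb A[Z]=\mathcal O\Big(\frac{\epsilon^2}{b^3}\Big)=\mathcal O(\epsilon^{5/4}),\qquad \mathbb A[\delta^2]\le C_\ell\frac{\epsilon^2}{b^4}=\mathcal O(\epsilon).\tag{3}$$

Call $W_j$ *good* if $1<j<J$, all its steps are calm, and $\delta_j\le R$. By Markov's inequality, $\mathbb A[\mathbf 1_{\rm bad}]=\mathcal O(\epsilon)$. Since $\bar U\le\sqrt Z+Z$, Cauchy–Schwarz gives
$$\mathbb A[\bar U\mathbf 1_{\rm bad}]=\mathcal O(\epsilon^{9/8})=o(\epsilon).\tag{4}$$

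**Step 2: freezing the Hessian.** Put
$$\hat g_t=P^{1/2}g_t,\qquad \hat y_t=P^{1/2}y_t,\qquad \hat S_t=P^{-1/2}S_t,\qquad \hat v_t=P^{-1/2}v_t .$$
Let $A_t=P^{1/2}\nabla^2f(x_t)P^{1/2}$ if $t$ is calm, and $A_t=0$ otherwise. Then $\|A_t\|_{\rm op}\le2\kappa$. With $t_j$ the first index of $B_j$, define
$$X_j^2=\frac1n\sum_{t\in B_j}D_{A_{t_j}}(\hat g_t,\hat y_t).$$
The mean of $\|g_t\|$ over $B_j$ is at most $CX_j$. It thus suffices to prove $\mathbb A[X]\le C_\ell\epsilon$.

Fix a window $W=W_j$ and drop the index $j$ where possible. Let $A$ be the value of $A_t$ at the first step of $W$, and set
$$\omega=\max_{t\in W}\|A_t-A\|_{\rm op},\qquad D_t=D_A(\hat g_t,\hat y_t),\qquad Q_t=Q_A(\hat g_t,\hat y_t),\qquad \mathcal X^2=\frac1n\sum_{t\in W}D_t .$$
We always have $X_j+\mathcal X\le C\bar U$ and $\omega\le4\kappa$. On a good window, Assumption 2 gives $\omega\le2\kappa H_1\delta$. Hence (3) and Cauchy–Schwarz yield
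$$\mathbb A[\omega]=\mathcal O(\sqrt\epsilon)=o(\sqrt b),\qquad \mathbb A\Big[\frac{\omega Y}{b}\mathbf 1_{\rm good}\Big]\le C_\ell\frac{H_1\epsilon^2}{b^4}=C_\ell\epsilon .\tag{5}$$
On a good window, Lemma 3(d) also gives
$$X_j^2\le\frac2n\sum_{t\in B_j}D_t+C\omega Y^2,\qquad \mathcal X^2\le2\sum_{|i-j|\le1}X_i^2+C\omega Y^2 .\tag{6}$$

**Step 3: the estimate on one window.** For $t\in W$, define
$$\mu_t=-\langle\partial_gQ_t,A_t(\hat S_t-\hat v_t)\rangle+\langle\partial_yQ_t,P^{1/2}\zeta_t\rangle .$$
The matrix $A$ is known at the start of $W$, so these are martingale differences on the whole probability space. Lemma 3(b) gives
$$\mathbb E_t\mu_t^2\le CD_t\,(1/b+\omega^2/b^2).\tag{7}$$

Suppose now that $W$ is good and $t,t+1\in W$. By (1) and Assumption 2,
$$\hat g_{t+1}-\hat g_t=-hA_t\hat S_t+e_t,\qquad \hat y_{t+1}-\hat y_t=h(\hat g_t-b\hat y_t+P^{1/2}\zeta_t),$$
where $\|e_t\|\le C'h^2$. Decompose
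$$A_t\hat S_t=A(\hat g_t+\hat y_t)+A(\hat v_t-\hat g_t-\hat y_t)+(A_t-A)\hat v_t+A_t(\hat S_t-\hat v_t).$$
By (P1) and (P2), $\|\hat v_t\|\le CU_t$ and $\|\hat v_t-\hat g_t-\hat y_t\|\le C'Z$.

Expand $(Q_{t+1}-Q_t)/h$. Its linear part equals the left side of Lemma 3(a), plus $\mu_t$, plus an error. By Lemma 3(b), this error is at most
$$C\sqrt{D_t}\,\big(C'Z+\omega U_t/b+C'h/b\big)$$
in absolute value. By Lemma 3(c), the quadratic part is at most $Ch\big(1+\|\zeta_t\|^2+(\omega+C'h)^2/b\big)$ in absolute value. Young's inequality now gives
$$\frac{D_t}8\le\frac{Q_{t+1}-Q_t}h-\mu_t+C\Big(b^2+\frac{\omega^2}{b^2}\Big)U_t^2+Ch\Big(1+\|\zeta_t\|^2+\frac{\omega^2}b\Big)+C'\Big(Z^2+\frac{h^2}{b^2}\Big).\tag{8}$$

Choose deterministic weights $\varphi_t\in[0,1]$ that equal $1$ on $B_j$, vanish at both endpoints of $W$, and change by at most $1/n$ per step. Summation by parts and Lemma 3(b) give
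$$\frac1{nh}\Big|\sum_t\varphi_t(Q_{t+1}-Q_t)\Big|\le\frac{C\mathcal X^2}{nhb}\le\frac{C\mathcal X^2}\ell .$$
Let $\mathcal M=n^{-1}\sum_t\varphi_t\mu_t$, with $\mathcal M=0$ for $j\in\{1,J\}$, and let
$$\Theta=bY+\frac{\omega Y}b+\epsilon\Big(1+\frac\omega{\sqrt b}\Big)+\epsilon\Big(\frac1n\sum_{t\in W}\|\zeta_t\|^2\Big)^{1/2}+C'\Big(Z+\frac hb\Big).$$
Note that $\omega Y^2\le\Theta^2$. Sum (8) with weights $\varphi_t/n$, use (6), and take square roots. On a good window,
$$X_j\le C\ell^{-1/2}\mathcal X+C|\mathcal M|^{1/2}+C\Theta,\qquad \mathcal X\le C\sum_{|i-j|\le1}X_i+C\Theta .\tag{9}$$

**Step 4: absorption.** By (3) and (5), $\mathbb A[\Theta\mathbf 1_{\rm good}]\le C_\ell\epsilon$.

By (7) and $1/n\le bh$, we have $\langle\mathcal M\rangle\le C\epsilon^2(1+\omega^2/b)\mathcal X^2$, whether or not the window is good. Lemma 4, Young's inequality and (5) give
$$\mathbb A\big[|\mathcal M|^{1/2}\big]\le C\ell^{-1/2}\mathbb A[\mathcal X]+C_\ell\epsilon .$$
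Average (9) over the good windows and use (4) for the others. We obtain
$$\mathbb A[X]\le C\ell^{-1/2}\mathbb A[\mathcal X]+C_\ell\epsilon,\qquad \mathbb A[\mathcal X]\le C\,\mathbb A[X]+C_\ell\epsilon .$$
For $\ell$ large in terms of $\kappa$, these imply $\mathbb A[X]\le C_\ell\epsilon$. ∎

## Appendix C: Proof of Theorem 2

We use the notation of Section A.2. If $\mathcal G_T\le\epsilon$ on the test functions of both Lemma 5 and Lemma 6, then
$$\Lambda_n\le CT\epsilon^4\min\{1/\epsilon,\Lambda_T\}.\tag{10}$$

**Part 1.** Let $f(x,x')$ be the sum of $x^2/2$ and the ramp of Lemma 5 in the variable $x'$. The two coordinates evolve independently, so $\mathcal G_T\le\epsilon$ implies (10).

If $\eta\le2\alpha$, then (2) gives $\Lambda_u\asymp\sqrt{k_u}$. Hence $\Lambda_n\ge c\min\{1/\epsilon,\Lambda_T\}$, and (10) forces $T\epsilon^4\ge c$. This fails when $\epsilon$ is a sufficiently small constant multiple of $T^{-1/4}$.

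**Part 2.** Define $\epsilon$ by $T=c_0\epsilon^{-15/4}$, where the small absolute constant $c_0$ is fixed below. We may assume $\mathcal G_T\le\epsilon$ on both test functions, since otherwise we are done. We show that LION then has so little friction that it keeps moving across a rippled slope. All $\mathcal O$ and $o$ terms are uniform in the hyperparameters.

*Step 1: the remaining hyperparameters.* By (10), $\Lambda_n=o(\min\{1/\epsilon,\Lambda_T\})$. We use (2) to exclude two cases.

- If $\alpha>\epsilon^2$, then $\Lambda_n\asymp\Lambda_T$, which is impossible.
- If $\alpha\le\epsilon^2$ and $\eta<\alpha/\epsilon$, then $\Lambda_n\asymp1/\epsilon$, which is also impossible.

Thus $\alpha\le\epsilon^2$, $\eta\ge\alpha/\epsilon$, and $\Lambda_n\asymp1+\alpha/(\eta\epsilon^2)$. Since $\Lambda_T\le1/\eta$, (10) gives $\eta+\alpha/\epsilon^2\le Cc_0\epsilon^{1/4}$.

Put $a=\beta_1\alpha/\eta>0$ and $\bar\alpha=\max\{\alpha,1/T\}$. Together with Lemma 6, the last bounds give
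$$\gamma=\mathcal O(\epsilon^2),\qquad \gamma a=\mathcal O(\epsilon^4),\qquad \bar\alpha T\le Cc_0^2\epsilon^{-3/2},\tag{11}$$
with $C$ independent of $c_0$. With $y_t=\beta_1m^{t-1}/\eta$ and $g_t=f'(x_t)$, LION reads
$$x_{t+1}=x_t-\gamma S_t,\qquad y_{t+1}=(1-\alpha)y_t+a(g_t+\zeta_t),\qquad v_t:=\mathbb E_tS_t=\Phi(y_t+g_t).$$

Define $p>0$ by $\gamma Tp\,\Phi(ap/\bar\alpha)=1/10$, and set
$$y_*=\frac{ap}{\bar\alpha},\qquad v_*=\Phi(y_*),\qquad D=\gamma Tv_*=\frac1{10p},\qquad E_*=\frac{\gamma y_*v_*}a=\frac1{10\bar\alpha T}.$$
We have $\Lambda_T\le1+a/\bar\alpha$ and $\gamma T\epsilon^2=o(1)$. Lemma 5 therefore gives $\gamma T\epsilon\,\Phi(a\epsilon/\bar\alpha)\ge c$, so $p=\mathcal O(\epsilon)$. Using $\Phi(z)\le z$ and (11), we obtain
$$p=\mathcal O(\epsilon),\qquad \frac{\bar\alpha}{p^2}\le10\gamma aT=\mathcal O(\epsilon^{1/4}),\qquad y_*\ge v_*\ge c\epsilon^{3/4}.\tag{12}$$

*Step 2: the objective.* Let $G=C_1\epsilon$, with $C_1$ a large absolute constant. Define $V=0$ on $[-D/30,\infty)$ and
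$$V'(x)=G\sin^3\Big(\frac{x+D/30}{3\sqrt G}\Big)\qquad\text{for }x<-D/30 .$$
Then $|V|\le4G^{3/2}$, $|V''|\le\sqrt G$ and $|V'''|\le1/3$. Let $f$ be $V$ plus the ramp of slope $p$ and length $8D$. Then $f\in\mathcal F_1$ and $|f'|=\mathcal O(\epsilon)=o(v_*)$.

Given $C_1$, use (11) to choose $c_0$ so small that
$$\sup V-\inf V\le10^{-5}E_* .\tag{13}$$

*Step 3: concentration.* Put $\iota=\log(1/\epsilon)$ and
$$\mu_u=\gamma\Phi(y_u)\zeta_u\mathbf 1_{|y_u|\le7y_*}-\gamma V'(x_u)(S_u-v_u).$$
These martingale differences are conditionally sub-Gaussian with parameter $\mathcal O(\gamma v_*)$. By a union bound, with probability $1-o(1)$ we have $\max_{t\le T}|\zeta_t|\le\iota$ and, for all $s<t\le T$,
$$\Big|\sum_{u<t}\beta_2^{t-1-u}\zeta_u\Big|\le\frac\iota{\sqrt{\bar\alpha}},\qquad \Big|\sum_{u=s}^{t-1}(S_u-v_u)\Big|\le\iota\sqrt{t-s},\qquad \Big|\sum_{u=s}^{t-1}\mu_u\Big|\le\iota\gamma v_*\sqrt{t-s}.$$
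We work on this event from now on.

By (11) and (12), $\iota\sqrt{\bar\alpha}=o(p)$ and $\iota^2\gamma=o(v_*\sqrt\epsilon)$. The noise therefore contributes $o(y_*)$ to $y_t$. The AM–GM inequality also gives
$$x_s-x_t=\gamma\sum_{u=s}^{t-1}v_u+o\big(\gamma v_*(t-s)+\sqrt\epsilon\big),\qquad \sum_{u=s}^{t-1}\mu_u=o\Big(\frac{t-s}T+E_*\Big).\tag{14}$$

*Step 4: reaching the ripples.* Let $t_1$ be the first time with $x_t<-D/30$. Before then $g_t=p$, so for $t\le\min\{t_1,T\}$,
$$1-e^{-(t-1)/T}-o(1)\le y_t/y_*\le1+o(1).$$
Before $t_1$ we thus have $|v_t|\le(1+o(1))v_*$. Moreover, $v_t\ge0$ outside the first $o(T)$ steps, and $v_t\ge v_*/5$ for $t\ge T/4$. By (14), $T/40\le t_1\le T/2$, and consequently $y_*/50\le y_{t_1}\le2y_*$.

*Step 5: the iterates keep moving.* We claim that
$$y_*/200\le y_t\le6y_*\qquad\text{for }t_1\le t\le T.\tag{15}$$
Suppose that $t$ is the first violation. For $t_1\le u<t$ we have $v_*/300\le v_u\le7v_*$. By (14), $x_u\ge-8D$, so $g_u=p+V'(x_u)$. Also $|y_{u+1}-y_u|=\mathcal O(a\iota)=o(y_*)$.

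Let $K(y)=\int_0^y\Phi$ and $\mathcal E_u=V(x_u)+(\gamma/a)K(y_u)$. Taylor's formula gives
$$\mathcal E_{u+1}-\mathcal E_u=\gamma\Phi(y_u)\Big(p-\frac{\alpha y_u}a\Big)+\mu_u+\gamma V'(x_u)\big(\Phi(y_u)-v_u\big)+\mathcal O(\gamma^2+\gamma a\iota^2).$$
The last two terms are $\mathcal O(\epsilon^4\iota^2)=o(1/T)$. Hence, for $t_1\le s<t$,
$$\mathcal E_t-\mathcal E_s=\frac1{10T}\sum_{u=s}^{t-1}\frac{\Phi(y_u)}{v_*}\Big(1-\frac\alpha{\bar\alpha}\,\frac{y_u}{y_*}\Big)+o\Big(\frac{t-s}T+E_*\Big).\tag{16}$$

If $y_t<y_*/200$, let $s$ be the last earlier time with $y_s\ge y_*/100$. Every summand in (16) then exceeds a positive constant, so $\mathcal E_t-\mathcal E_s\ge-o(E_*)$. However, $(\gamma/a)K$ has dropped by at least $E_*/200^2$. This contradicts (13).

If $y_t>6y_*$, let $s$ be the last earlier time with $y_s\le3y_*$. Then $(\gamma/a)K$ has risen by at least $3B$, where $B=\gamma y_*\Phi(3y_*)/a\ge E_*$. There are two cases.

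- If $\bar\alpha=\alpha$, every summand in (16) is at most $-1$. Hence $\mathcal E_t-\mathcal E_s\le o(E_*)$.
- If $\bar\alpha=1/T$, then $E_*=1/10$. Hence $\mathcal E_t-\mathcal E_s\le\gamma pT\Phi(6y_*)+o(E_*)\le2B+o(E_*)$.

Both contradict (13), which proves (15).

*Step 6: counting large gradients.* By (14) and (15), the iterates stay above $-8D$ and cross a length of at least $D/700$ of the ripples. Each period of $V'$ has length $6\pi\sqrt G$ and contains an interval of length $2\pi\sqrt G$ on which $f'\ge G/8$. At least $cD/\sqrt G$ such intervals are crossed.

Since $\gamma=o(\sqrt G)$ and $v_u\le7v_*$, (14) shows that each crossing spends at least $c\sqrt G/(\gamma v_*)$ steps inside its interval. Thus $f'(x_t)\ge G/8$ for at least $cT$ steps, where $c$ is independent of $C_1$ and $c_0$. Taking $C_1$ large gives $\mathcal G_T>\epsilon=(c_0/T)^{4/15}$. ∎

## Appendix D: Proof of Theorem 3

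Scale $f$ so that $\sigma=1$ and $b=\epsilon$. Put $\alpha=b^2$, $\delta=\sqrt{\epsilon/H_1}$ and $N(u)=\|u\|_1/\sqrt d\le\|u\|$. Define $g_t,\zeta_t,y_t,S_t$ as in Section A.1. Then
$$w^{t+1}=w^t-\alpha\delta S_t,\qquad y_{t+1}=(1-\alpha)(y_t+b'g_t)+b\zeta_t,\qquad b'=\frac b{1-\alpha}\le1 .$$

**Bounding the momentum.** Let $K_w(y)=\mathbb EN(y+\zeta(w))$. This function is convex with $\kappa$-Lipschitz gradient. It satisfies $K_w\ge N$, $K_w(0)\le1$ and $|K_w-K_{w'}|\le M\|w-w'\|$.

Since $\mathbb E_tS_t=\nabla K_{w^t}(y_t+g_t)$, monotonicity gives $\langle\nabla K_{w^t}(y_t+b'g_t),g_t\rangle\le\langle\mathbb E_tS_t,g_t\rangle$. Writing $K_t=K_{w^t}(y_t)$, smoothness and convexity now yield
$$\mathbb E_tK_{t+1}\le(1-\alpha)K_t+b\langle\mathbb E_tS_t,g_t\rangle+\alpha(1+\kappa/2+M\delta).$$
Assumption 1 gives
$$\langle S_t,g_t\rangle\le\frac{f(w^t)-f(w^{t+1})}{\alpha\delta}+\frac{\alpha\delta}2(L_1+L_2\|g_t\|).$$
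Sum both inequalities, using $N(m^t)\le bK_{t+1}$ and $\Delta/(\alpha\delta T)=\epsilon$. The result is
$$\frac1T\sum_{t\le T}\mathbb EN(m^t)\le C\epsilon+\frac{o(1)}T\sum_{t\le T}\mathbb E\|g_t\| .\tag{17}$$

**Passing to the averaged point.** As in [10], we use that the linear Taylor terms cancel at an average. Set $w^s=w^1$ for $s\le0$, so that $\bar w^t=\sum_{k\ge0}\alpha\beta_2^kw^{t-k}$. Then $d_k:=\|w^{t-k}-\bar w^t\|\le\delta(1+\alpha k)$.

Let $\Gamma_t=\|\nabla f(\bar w^t)\|$. By Grönwall's inequality, $\|\nabla f\|\le(\Gamma_t+L_1d_k)e^{L_2d_k}$ on the segment from $\bar w^t$ to $w^{t-k}$. For $L_2\delta\le1/2$, this gives $\|g_t\|\le C(\Gamma_t+L_1\delta)$. Applying Assumption 2 along the same segments gives
$$\Big\|\sum_{k\ge0}\alpha\beta_2^kg_{t-k}-\nabla f(\bar w^t)\Big\|\le C\delta^2\big(H_1+H_2(\Gamma_t+L_1\delta)\big)\le C\epsilon+o(1)\Gamma_t .$$

The sum on the left equals $m^t+\beta_2^tg_1-\sum_{k<t}\alpha\beta_2^k\zeta_{t-k}$. The noise term has expected norm at most $\sqrt\alpha=\epsilon$. The time average of $\beta_2^t\|g_1\|$ is at most $\|g_1\|/(\alpha T)=o(\epsilon)$. With (17), we get
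$$\frac1T\sum_t\mathbb EN(\nabla f(\bar w^t))\le C\epsilon+\frac{o(1)}T\sum_t\mathbb E\Gamma_t .$$
Since $\Gamma_t\le\sqrt d\,N(\nabla f(\bar w^t))$, the last term is absorbed for large $T$. ∎

## Appendix E: Proof of Proposition 1

After rescaling, let $K(z)=\mathbb E\|z+\zeta\|_\diamond-\mathbb E\|\zeta\|_\diamond$. This function is even, convex and smooth, with bounded derivatives of orders one to three. Its gradient is $\mathbb E\mathcal T(z+\zeta)$.

In any direction, the distributional second derivative of a norm is a nonzero nonnegative measure. The Gaussian density is positive everywhere, so $\nabla^2K(0)\succ0$. Hence (P1)–(P3) hold for some $\kappa$. The proof of Theorem 1 uses only these properties of the update, together with $\|S_t\|\le1$. ∎

## Appendix F: Proofs of Technical Lemmas

### F.1 Proof of Lemma 1

Let $c_2=\kappa+L_2+1$, and choose $\tau$ with $2\tau\le r$ and $4c_2\tau\le1/4$. Let $U=\max_IU_t$. Let $N$ be the maximum of $h\|\sum\zeta_s\|+h\|\sum(S_s-v_s)\|$ over subintervals of $I$. Doob's inequality gives $\mathbb EN^2\le Ch$.

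For $s,t\in I$ we have $\|x_s-x_t\|\le\min\{2\tau,\ 2\tau\kappa U+N\}$. By Assumption 1 and (1),
$$\|g_s-g_t\|\le2\tau(\kappa+L_2)U+N,\qquad \|y_s-y_t\|\le2\tau U+N .$$
In particular, $U\le U_t+2c_2\tau U+2N$ for every $t\in I$.

For $t$ in the first half of $I$, summing (1) over $k$ steps gives
$$\|g_t\|\le\frac{\|y_t\|+\|y_{t+k}\|+N}{kh}+(2c_2\tau+b)U+N .$$
For large $T$ we have $b\le1/4$ and $kh\ge\tau/2$. Combining the last two bounds gives $U\le C'(\|y_t\|+\|y_{t+k}\|+N)$, and so
$$\rho(U)\le C'\big(\rho(\|y_t\|)+\rho(\|y_{t+k}\|)+N^2\big).$$
Average over $t$ and take expectations. ∎

### F.2 Proof of Lemma 2

With $h'=h/(1-bh)\le1/2$, we have $y_{t+1}=(1-bh)(y_t+h'g_t)+h\zeta_t$. Smoothness, convexity and $K(0)=0$ give
$$\mathbb E_tK(y_{t+1})\le(1-bh)K(y_t)+h\langle\Phi(y_t+h'g_t),g_t\rangle+\kappa h^2/2 .$$
Assumption 1 gives
$$\mathbb E_tf(x_{t+1})\le f(x_t)-h\langle\Phi(y_t+g_t),g_t\rangle+h^2(1+L_2\|g_t\|)/2 .$$
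The quantity $\langle\Phi(y_t+g_t)-\Phi(y_t+h'g_t),g_t\rangle$ is always nonnegative. On calm steps it is at least $\|g_t\|^2/(4\kappa)$, by (P3).

Add the two inequalities and telescope. Bound the average of $\|g_t\|\le1+\rho(U_t)$ by Lemma 1. Since $\Delta/(hT)=\epsilon^2/b$, we obtain
$$\frac1{T'}\sum_t\mathbb E\Big[bK(y_t)+\frac{\|g_t\|^2}{4\kappa}\mathbf 1_{t\text{ calm}}\Big]\le\frac{\epsilon^2}b+C'h\Big(1+\frac1{T'}\sum_t\mathbb EK(y_t)\Big).$$
Because $h=o(b)$ and $h=o(\epsilon^2/b)$, the left side is at most $4\epsilon^2/b$ for large $T$. The two lower bounds on $K$ in Section A.1 finish the proof. ∎

### F.3 Proof of Lemma 3

We work in an eigenbasis of $A$, so consider one eigenvalue $\lambda$. Let
$$F_1=gy+\tfrac12(b+\lambda)y^2,\qquad F_2=\tfrac12(g^2+\lambda y^2).$$
Along $\dot g=-\lambda(g+y)$ and $\dot y=g-by$, we have
$$\dot F_1=g^2-(\lambda+b\lambda+b^2)y^2,\qquad \dot F_2=-\lambda(g^2+by^2).$$
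Define
$$Q=\frac{bF_1/4-\mathrm{sgn}(\lambda)F_2}{b+|\lambda|}.$$
Then $\dot Q\ge g^2/4+\chi(\lambda)y^2/2-b^2y^2/4$, which gives (a).

Writing $Q=q_1g^2+q_2gy+q_3y^2$, we have
$$|q_1|\le\frac1{b+|\lambda|},\qquad |q_2|\le\frac b{b+|\lambda|},\qquad |q_3|\le b+\frac{\chi(\lambda)}b .$$
Thus $(b+|\lambda|)|\partial_gQ|\le2|g|+b|y|$ and $|\partial_yQ|\le|g|+2(b+\chi/b)|y|$. Together with $\chi\le b$ and $|\lambda|\le2\kappa$, these bounds give (b) and (c).

For (d), let $\omega=\|A-A'\|_{\rm op}$, so that $A^2\preceq2A'^2+2\omega^2I$. The functions $\sqrt s$ and $bs/(b+s)$ are operator monotone on $[0,\infty)$ [20, Chapter V]. Hence so is $\chi(\sqrt s)$, and
$$\chi(A)\preceq\chi\Big(\sqrt{2A'^2+2\omega^2I}\Big)\preceq2\chi(A')+2\omega I .$$
The last step uses that $\chi$ is increasing and subadditive on $[0,\infty)$, with $\chi(s)\le s$. ∎

### F.4 Proof of Lemma 4

Stop the martingale just before its predictable variance exceeds $s^2$. Chebyshev's inequality gives
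$$\mathbb P(|\mathcal M|>s)\le\mathbb P(\langle\mathcal M\rangle>s^2)+s^{-2}\,\mathbb E\min\{\langle\mathcal M\rangle,s^2\}.$$
Integrating against $d\sqrt s$ gives the claim with constant $7/3$. ∎

### F.5 Proof of Lemma 5

Let $p=5\epsilon$. Using the same noise, let $S_t^0$ and $S_t^p$ be the signs produced when the gradient is constantly $0$ and constantly $p$. Since $f'\le p$ and all $\pi_j\ge0$,
$$S_t\le S_t^0+(S_t^p-S_t^0).$$
The difference in parentheses is nonnegative and has mean $\Phi(p\Lambda_t)\le\phi:=\min\{1,Cp\Lambda_T\}$.

Every partial sum of the $S^0_t$ is symmetric, so it is nonpositive with probability at least $1/2$. By Markov's inequality, each $t\le T$ therefore satisfies $x_t\ge-4\gamma T\phi$ with probability at least $1/4$. If $4\gamma T\phi\le1/(2p)$, then $\mathcal G_T\ge p/4>\epsilon$. Hence $4\gamma T\phi>1/(2p)$, which gives the claim. ∎

### F.6 Proof of Lemma 6

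Choose $t$ uniformly from $\{1,\dots,\lceil T/2\rceil\}$, independently of the noise. Then $\mathbb E|x_{t+u}|\le2\epsilon$ for $0\le u\le n$. For $1\le u\le n$, the argument of the sign at step $t+u-1$ is $z_u+e_u$, where
$$z_u=\beta_1\beta_2^{u-1}m^{t-1}+\sum_{j<u}\pi_j\zeta_{t+u-1-j},\qquad e_u=\sum_{j<u}\pi_jx_{t+u-1-j}.$$
Let $q_u=\mathbb P(|z_u|\le|e_u|)$. This bounds the probability that $e_u$ changes the sign.

*Displacement caused by the noise.* For $N\le n$, let $\Xi=\sum_{u=0}^{N-1}\zeta_{t+u}$. For $u\le N$, the Gaussian sum $z_u'$ appearing in $z_u$ has correlation $\Lambda_u/\sqrt N$ with $\Xi$. Condition on $m^{t-1}$, and suppose that it is nonnegative. Then
$$\mathbb E[\mathrm{Sign}(z_u)\mathbf 1_{\Xi>0}]\ge\mathbb E[\mathrm{Sign}(z'_u)\mathbf 1_{\Xi>0}]=\frac1\pi\arcsin\frac{\Lambda_u}{\sqrt N}\ge\frac{\Lambda_u}{\pi\sqrt N}.$$
The case $m^{t-1}<0$ is symmetric. In both cases $\mathbb E|\sum_{u\le N}\mathrm{Sign}(z_u)|\ge\sum_{u\le N}\Lambda_u/(\pi\sqrt N)$. Consequently,
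$$4\epsilon\ge\mathbb E|x_{t+N}-x_t|\ge\gamma\sum_{u\le N}\Big(\frac{\Lambda_u}{\pi\sqrt N}-2q_u\Big).\tag{18}$$

*Two bounds on $q_u$.* For every $s>0$, the Gaussian density bound and Markov's inequality give $q_u\le s/\nu_u+2\epsilon\Pi_u/s$. Optimizing over $s$,
$$q_u\le3\sqrt{\epsilon\Lambda_u}\le3c_1^{1/4}.\tag{19}$$

Next let $1\le j\le u$, and condition on everything before the last $j$ noise variables in $z_u$. Then $z_u$ is Gaussian with standard deviation $\nu_j$. The last $j$ positions in $e_u$ lie within $\gamma(j-1)$ of $x_{t+u-j}$, which is already determined. So $|e_u|$ is bounded by a variable that is determined by the conditioning and has mean at most $(2\epsilon+\gamma(j-1))\Pi_u$. Therefore
$$q_u\le\big(2\epsilon+\gamma(j-1)\big)\Pi_u/\nu_j .\tag{20}$$

*Conclusion.* Let $l=\min\{n,\lceil2/\alpha\rceil\}$. We claim that $q_u\le C\epsilon\Lambda_u$ for all $u\le n$, with $C$ independent of $c_1$ once $c_1$ is small.

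- If $\eta\ge\alpha\sqrt l$, then $\nu_u\le C\nu_1$ by (2). Apply (20) with $j=1$.
- If $\eta<\alpha\sqrt l$, then (2) gives $\sum_{u\le l}\Lambda_u\ge cl^{3/2}$. For small $c_1$, (18) with $N=l$ and (19) imply $\gamma l\le C\epsilon$. Apply (20) with $j=\min\{u,l\}$, for which $\nu_j\asymp\nu_u$.

Now use (18) with $N=n$, decreasing $c_1$ if necessary. By (2), $\Lambda_u\asymp\Lambda_n$ for $n/2\le u\le n$. Hence
$$4\epsilon\ge\frac\gamma{2\pi\sqrt n}\sum_{u\le n}\Lambda_u\ge c\gamma\sqrt n\,\Lambda_n .$$
Since $n\asymp\epsilon^{-2}$, we conclude that $\gamma\Lambda_n\le C\epsilon^2$. ∎
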